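# A Deflation Method with Optimal Query Complexity for Low-Rank Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large semidefinite programs (SDPs) are often handled through matrix-vector products with their constraint data, and their solutions often have low rank. We determine, up to logarithmic factors, how many such products are needed to solve them to high accuracy. Suppose that all but $k$ eigenvalues of some optimal dual slack of order $n$ are at least $1/\chi$ times its positive mean eigenvalue. We give a deterministic method that uses $\tilde O(n(k+\sqrt\chi))$ products and $\tilde O(n^2(k+\sqrt\chi)^2)$ memory, for any number of constraints. It requires no Slater condition, uniqueness, nondegeneracy or primal conditioning. Conversely, every randomized method needs $\Omega(n\min\{n,k+\sqrt\chi\})$ products. As an application, if the feasible set is well centered and the cost receives a Gaussian perturbation of size $\sigma$, then $\tilde O(n^{3/2}\sqrt{k/\sigma})$ products suffice whenever the solution has rank at most $k$, except with a small constant probability.

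## I. Introduction

We study a semidefinite program of order $n$ with $m$ linearly independent constraints,

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{SDP}$$

together with its dual,

$$\text{maximize } b^Ty\quad\text{subject to } \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{SDD}$$

Write $\mathbf A=[\operatorname{vec}A_1,\dots,\operatorname{vec}A_m]$. In matrix completion, graph theory and polynomial optimization, $m$ can be of order $n^2$, while products with $\mathbf A$, $\mathbf A^T$ and $(\mathbf A^T\mathbf A)^{-1}$ remain cheap.

Zhang and Lavaei [1] showed how an interior-point method can use these products to exploit a solution of rank $k\ll n$. At each iteration, they spend $nk$ products on a preconditioner for the Newton system. The number of inner iterations is then bounded by a constant that depends on the instance. This leaves open what low rank is worth over a complete solve, and which kinds of ill-conditioning must be paid for.

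We answer both questions in terms of the number of products. Apart from logarithms, the only conditioning that matters is one ratio $\chi$ of eigenvalues of the dual slack, and the answer is

$$\tilde\Theta\big(n\cdot\min\{n,\ k+\sqrt\chi\,\}\big).$$

This is $n$ times the classical bound for conjugate gradients on a matrix with $k$ large outliers and remaining condition number $\chi$. More precisely, we prove the following.

1. **Upper bound (Theorem 7).** A deterministic method solves (SDP)–(SDD) from a cold start with $\tilde O(n(k+\sqrt\chi))$ products. Its constants are absolute, and its dependence on the accuracy is polylogarithmic. For $\chi=O(k^2)$, the entire solve takes as many products as one iteration of [1], up to logarithms.
2. **Lower bound (Theorem 9).** No randomized method does better by more than logarithmic factors, even under Slater's condition and strict complementarity. Thus the $nk$ products in [1] are unavoidable. Low rank alone also gives no guarantee, because $\Omega(n^2)$ products are needed when $\chi\ge n^2$.
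3. **Perturbed costs (Theorem 11).** On a well-centered feasible set, a random perturbation of $C$ removes the hypothesis on $\chi$. The resulting bound, $\tilde O(n^{3/2}\sqrt{k/\sigma})$, depends on the solution only through its rank.

The optimality statement concerns products. We also bound memory and flops, but do not claim that those bounds are optimal. Arithmetic is exact, and an eigendecomposition of order $n$ is counted as $O(n^3)$ flops.

### A. Assumptions

**Assumption 1 (Dual gap).** There are feasible $X^\star,S^\star$ with $X^\star\bullet S^\star=0$, an integer $0\le k<n$, and known numbers $\gamma,\theta>0$ and $\chi\ge1$, such that

$$\lambda_{n-k}(S^\star)\ge\gamma,\qquad \operatorname{tr}S^\star\le n\chi\gamma,\qquad \operatorname{tr}X^\star\le\theta .$$

This implies $\operatorname{rank}X^\star\le k$. Under the nondegeneracy assumption of [1], it holds with $k=\operatorname{rank}X^\star$ and a finite $\chi$. Strict complementarity is not required, since zero or tiny eigenvalues of $S^\star$ can be counted in $k$. Our algorithm does not need to know $k$.

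Dividing $C$ by $\gamma$ and $b$ by $\theta$, we take $\gamma=\theta=1$ until Section VI. Overestimating $\theta$ only amounts to requesting more accuracy.

**Assumption 2 (Access).** The data $b,C$ are given. The constraints are accessed through products with $\mathbf A$, $\mathbf A^T$ and $(\mathbf A^T\mathbf A)^{-1}$.

Three products apply the orthogonal projector $\mathbf P$ of $\mathbb S^n$ onto $\operatorname{span}\{A_i\}$. We call this a *projection*. Let $X_0$ be the least-norm solution of $A_i\bullet X=b_i$, and let $S_0=(\mathbf I-\mathbf P)C$. Both cost $O(1)$ products. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a pair satisfying

$$\mathbf PX=X_0,\quad(\mathbf I-\mathbf P)S=S_0,\quad X\succeq-\epsilon I,\quad S\succeq-\epsilon I,\quad X\bullet S\le\epsilon. \tag{1}$$

The two equations are the linear constraints of (SDP) and (SDD). They imply $(X-X^\star)\bullet(S-S^\star)=0$, and hence

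$$X\bullet S=X\bullet S^\star+X^\star\bullet S. \tag{2}$$

The terms on the right are the primal and dual objective errors. Under (1), each has absolute value at most $(n\chi+1)\epsilon$.

### B. Related work

Earlier algorithms fall into three groups.

The first group consists of general interior-point methods. They use all $m$ constraints explicitly and gain nothing from low rank. For $m\sim n^2$, the best bounds are $n^{9/2+o(1)}$ operations, using matrix multiplication exponent $\omega=9/4$ [2], [3].

The second group solves the Newton system iteratively with a spectral preconditioner [1], [4]–[7]. Chiu and Zhang [7] obtain $O(n^{3.5}\log(1/\epsilon))$ time and $O(n^2)$ memory. Their constants depend polynomially on the conditioning of $X^\star+S^\star$, on the distance of the iterates from the solution relative to the barrier parameter, and on the injectivity of the constraints on the tangent space at $X^\star$. When all these quantities are benign, their cost is lower than ours. Theorem 9 shows that going below $nk$ products requires some additional hypothesis of this kind.

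The third group consists of first-order methods that converge linearly under strict complementarity [8]–[10]. Their rates involve growth or error-bound constants of the instance.

Optimal numbers of matrix-vector products are known for linear systems [11], [12] and for matrix games [13], [14]. We know of no corresponding characterization for low-rank SDPs.

### C. Notations

Eigenvalues are listed in decreasing order. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. A pair $Z=(Z_1,Z_2)$ of symmetric matrices is identified with $\operatorname{diag}(Z_1,Z_2)$. Bold letters denote linear operators. We set

$$r=k+\sqrt\chi,\qquad \ell=\log(2n\chi/\epsilon),$$

and $\tilde O$ hides powers of $\ell$.

## II. A Self-Dual Formulation

Fix

$$\alpha=\frac1{2n\sqrt\chi},\qquad B=\frac{500\,n\chi}{\epsilon}.$$

Define a skew-adjoint operator and an orthogonal projector on pairs by

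$$\mathbf MZ=(\mathbf PZ_2,\,-\mathbf PZ_1),\qquad \mathbf\Pi Z=(\mathbf PZ_1,\,(\mathbf I-\mathbf P)Z_2).$$

For a scale $t>0$, which plays the role of an inverse duality gap, put

$$\begin{aligned}
\mathcal F(Z)&=\big(2S_0+\alpha^{-1}\mathbf PZ_2,\ \ 2I+\alpha^{-1}(tX_0-\mathbf PZ_1)\big),\\
\mathcal G(Z)&=\big(\mathbf PZ_1-tX_0,\ \ (\mathbf I-\mathbf P)Z_2-2\alpha S_0\big).
\end{aligned}$$

Two projections evaluate both maps. With

$$Z^\star=(tX^\star,\,2\alpha S^\star),\qquad V^\star=(2S^\star,\,2I),$$

we have

$$\mathcal F(Z)=V^\star+\alpha^{-1}\mathbf M(Z-Z^\star),\qquad \mathcal G(Z)=\mathbf\Pi(Z-Z^\star),\qquad Z^\star\bullet V^\star\le2\sqrt\chi. \tag{3}$$

We will always have $t\le24n\chi/\epsilon$, so that $\operatorname{tr}Z^\star\le B/2$.

Our subproblems are variational inequalities on the set of pairs $\mathcal Z=\{Z\succeq0:\operatorname{tr}Z\le B\}$. For an affine map $\mathcal N$ and $Z\in\mathcal Z$, define

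$$\begin{aligned}
\operatorname{gap}_{\mathcal N}(Z)&=\max_{Z'\in\mathcal Z}\ \mathcal N(Z)\bullet(Z-Z')\\
&=\mathcal N(Z)\bullet Z+B\max\{0,-\lambda_{\min}(\mathcal N(Z))\}.
\end{aligned} \tag{4}$$

A point of zero gap exists. Indeed, by Brouwer's theorem, some $Z\in\mathcal Z$ is the point of $\mathcal Z$ nearest to $Z-\mathcal N(Z)$.

## III. Deflating the Slack Matrix

### A. The main idea

The usual analysis of a first-order method pays for the distance to $Z^\star$, which grows with $t$. Our analysis never measures this distance.

We maintain a pair of orthogonal projection matrices $Q=(Q_1,Q_2)$ and a slack $V\succeq Q-E$, where the defect $E$ is small. When an eigenvalue of $E$ reaches $1/2$, we remove its eigenvector $w$ from the range of $Q$. We call this a *deflation*. It costs $n$ projections, which Section IV uses to treat the matrices $wv^T+vw^T$ explicitly. On the remaining directions, a crude approximation of the constraints suffices.

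Each deflation lowers $\frac12\|E\|^2$ by at least $1/8$. We include this term in a potential function. The dual gap ensures that only $O(r)$ units of potential are added each time $t$ doubles, which bounds the number of deflations.

### B. The method

**Algorithm 1.** Input: $\chi$, $\epsilon$, $X_0$, $S_0$, and projections. Output: an $\epsilon$-solution.

1. (Initialization) Set $t=1/(5n\chi)$, $\bar Z=E=H=0$, $Q=I$, $(c_1,c_2)=(3n\chi,0)$, and $V=\mathcal F(0)+(c_1I,c_2I)$.

2. (Phase) Repeat the following step until the lengths $\alpha\beta$ of the steps in this phase sum to at least $3$.

   a) (Subproblem) Find $Z\in\mathcal Z$ with $\operatorname{gap}_{\mathcal N}(Z)\le\alpha$, where
   $$V^+(Z)=(1-\alpha)(V-H)+\alpha\mathcal F(Z)+\mathcal G(Z),\qquad \mathcal N(Z)=V^+(Z)-Q+QZQ.$$

   b) (Trial state) With $\xi=\max\{0,-\lambda_{\min}(\mathcal N(Z))\}$, set
   $$\bar Z'=(1-\alpha)\bar Z+\alpha Z,\qquad V'=V^+(Z)+\xi I,$$
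   $$E'=QZQ,\qquad H'=\mathcal G(Z),\qquad c_i'=(1-\alpha)c_i+\xi.$$

   c) (Damping) Take the largest $\beta\in(0,1]$ with $(1-\beta)E+\beta E'\preceq I$. Move each of $\bar Z,V,E,H,c$ a fraction $\beta$ of the way to its trial value.

   d) (Deflation) Let $J$ be the spectral projector of $E$ for eigenvalues at least $1/2$. Replace $Q$ by $Q-J$ and $E$ by $E-EJ$.

3. (Rescaling) If $t<12n\chi/\epsilon$, double $t,\bar Z_1,V_2,H_2$, replace $c_2$ by $2c_2+2$, and return to Step 2. Otherwise output
$$X=\frac{\bar Z_1+\alpha\big(V_2-(2+c_2)I\big)}{t},\qquad S=\frac{V_1-c_1I}{2}.$$

The algorithm maintains

$$\bar Z\succeq0,\qquad 0\preceq E\preceq Q,\qquad V\succeq Q-E,\qquad \mathbf\Pi H=H, \tag{5}$$

$$V=\mathcal F(\bar Z)+H+(c_1I,c_2I),\qquad c_1,c_2\ge0. \tag{6}$$

To see this, note that $\|X_0\|\le1$ and $\|S_0\|\le n\chi$, since these are projections of $X^\star$ and $S^\star$. Initially, therefore,

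$$I\preceq V_1\preceq5n\chi I,\qquad I\preceq V_2\preceq3I. \tag{7}$$

The trial state satisfies (5)–(6), except possibly $E'\preceq Q$. Damping restores this condition, because both $E$ and $E'$ are supported on the range of $Q$. A positive $\beta$ exists because $E\preceq I/2$ before each step. Deflation lowers $Q-E$ by $J-EJ\succeq0$, and keeps $0\preceq E\preceq Q$. Finally, rescaling preserves (6) by substitution, and preserves (5) because $V_2\succeq0$.

### C. Convergence analysis

Set $K=3r\le6n\chi$, and define

$$\Psi=\tfrac12V^\star\bullet\bar Z+Z^\star\bullet V+\tfrac12\|E\|^2+\tfrac12\|H\|^2.$$

By (5), each of the four terms is nonnegative.

**Lemma 1.** *The potential of the trial state satisfies*

$$\Psi'\le(1-\alpha)\Psi+\alpha K-\tfrac12B\xi .$$

*Proof.* Write $V^+=V^+(Z)$. Take the inner product of its definition with $Z-Z^\star$. By (3), the skew-adjointness of $\mathbf M$, and $\mathbf\Pi H=H$,

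$$\begin{aligned}
(Z-Z^\star)\bullet V^+={}&(1-\alpha)(Z-Z^\star)\bullet V+\alpha(Z-Z^\star)\bullet V^\star\\
&+\|H'\|^2-(1-\alpha)H\bullet H'.
\end{aligned}$$

From (4) and (5), respectively,

$$Z\bullet V^+\le\alpha-B\xi+\operatorname{tr}E'-\|E'\|^2,\qquad Z\bullet V\ge\operatorname{tr}E'-E\bullet E'.$$

Substitute these two bounds, and apply

$$\|E'\|^2-(1-\alpha)E\bullet E'\ge\tfrac{1+\alpha}2\|E'\|^2-\tfrac{1-\alpha}2\|E\|^2$$

together with the same inequality for $H$. This gives

$$\begin{aligned}
\Psi'-(1-\alpha)\Psi\le{}&\alpha\Big(1+Z^\star\bullet V^\star+\operatorname{tr}E'-\tfrac12\|E'\|^2-\tfrac12V^\star\bullet Z\Big)\\
&-(B-\operatorname{tr}Z^\star)\,\xi.
\end{aligned} \tag{8}$$

The matrix $V^\star$ is positive semidefinite, and at most $k$ of its eigenvalues are below $2$. Ky Fan's inequality and interlacing therefore give

$$\tfrac12V^\star\bullet Z\ \ge\ \sum_{i>k}\lambda_i(Z)\ \ge\ \sum_{i>k}\lambda_i(E').$$

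Each of the $k$ largest eigenvalues of $E'$ satisfies $\lambda-\lambda^2/2\le1/2$. Hence the large parenthesis in (8) is at most $1+2\sqrt\chi+k/2\le K$. Since $\operatorname{tr}Z^\star\le B/2$, the lemma follows. ∎

**Lemma 2.** *We have $\Psi\le5K$ throughout, and $\Psi\le1.2K$ at the end of each phase. A phase deflates at most $72K$ dimensions, takes $O(n\sqrt\chi)$ steps, and satisfies $\sum\beta\xi\le\epsilon/4$.*

*Proof.* The potential is convex in the state, and each deflated dimension lowers it by at least $1/8$. By Lemma 1, a complete step satisfies

$$\Psi_{\rm new}+\tfrac18\operatorname{rank}J+\tfrac12B\beta\xi\le(1-\alpha\beta)\Psi+\alpha\beta K. \tag{9}$$

By (7), the initial potential is at most $1+3\sqrt\chi\le5K$. Suppose that a phase starts with $\Psi\le5K$. Then (9) preserves this bound. The step lengths in the phase sum to at most $3+\alpha\le3.5$. Summing (9) over any initial part of the phase gives

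$$\tfrac18\sum\operatorname{rank}J+\tfrac12B\sum\beta\xi\le9K.$$

Thus $\sum\operatorname{rank}J\le72K$ and $\sum\beta\xi\le18K/B\le\epsilon/4$.

There are at most $3.5/\alpha$ steps with $\beta=1$. A step with $\beta<1$ gives $E$ an eigenvalue equal to $1$, and so causes a deflation. The phase therefore ends after at most $7n\sqrt\chi+72K=O(n\sqrt\chi)$ steps.

At its end, (9) gives $\Psi\le K+4Ke^{-3}\le1.2K$. Rescaling doubles $Z_1^\star,\bar Z_1,V_2,H_2$, so it multiplies $\Psi$ by at most $4$. The next phase again starts with $\Psi\le5K$. ∎

**Proposition 3.** *Algorithm 1 returns an $\epsilon$-solution after $O(n\sqrt\chi\,\ell)$ steps, and deflates $O(r\ell)$ dimensions in total.*

*Proof.* The number $p$ of phases is $O(\ell)$, so the two counts follow from Lemma 2. By (6),

$$tX=tX_0+(\mathbf I-\mathbf P)\bar Z_1+\alpha H_2,\qquad 2S=2S_0+\alpha^{-1}\mathbf P\bar Z_2+H_1.$$

Since $\mathbf\Pi H=H$, the two equations in (1) hold.

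During a phase, $c_i$ changes to at most $c_i/20+\epsilon/4$. By induction, $c_2\le3$ at the start of each phase and $c_2\le1/2$ at its end. The stopping rule gives $2^p\ge120n^2\chi^2/\epsilon$, so at termination

$$c_1\le3n\chi\,20^{-p}+\epsilon/3\le\epsilon.$$

As $\bar Z,V\succeq0$, we obtain $S\succeq-\epsilon I$ and $X\succeq-(2/t)I\succeq-\epsilon I$. Finally, (2) gives

$$X\bullet S\le\frac{V_1^\star\bullet\bar Z_1+Z_2^\star\bullet V_2+Z_1^\star\bullet V_1}{2t}\le\frac{\Psi}{t}\le\frac{1.2K}{t}\le\epsilon.\qquad∎$$

### D. Relation with prior work

Skew-symmetric formulations of primal-dual pairs are classical; see [15]. Controlling a smoothed duality gap along running averages follows Nesterov's excessive gap technique [16], and $\mathcal G$ is an augmented Lagrangian term.

The principle that a step either makes progress or reveals a useful direction appears in projection and rescaling methods [17], [18]. It also underlies the "smooth until proven guilty" method of Karmarkar, O'Carroll and Sidford [13]. Song and Zhang [3] treat exceptional eigendirections of a slack matrix explicitly over short stretches of the central path. The new ingredient here is (9), which charges all deflations to a budget of $O(k+\sqrt\chi)$ per bit of accuracy without using a primal error bound.

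## IV. Preconditioning the Subproblem

### A. A model on the deflated directions

It remains to implement Step 2a. The linear part of $\mathcal N$ is

$$\mathbf L=\mathbf Q+\mathbf\Pi+\mathbf M,\qquad \mathbf QZ=QZQ.$$

Let $U\in\mathbb R^{n\times u}$ be an orthonormal basis of $\ker Q_1+\ker Q_2$, extended as deflations occur. Define $\mathbf UY=UY^T+YU^T$, and let $\mathbf T$ be the orthogonal projector onto the range of $\mathbf U$. Both operators act blockwise on pairs. The complement $\mathbf T^\perp=\mathbf I-\mathbf T$ compresses a matrix to $(\operatorname{range}U)^\perp$, so

$$\|\mathbf T^\perp\Delta\|\le\|\mathbf Q\Delta\|. \tag{10}$$

We store the matrix $\mathbf U^T\mathbf P\mathbf U$ of order $nu$. It is the counterpart of the Schur complement in [1], but its entries never need to be recomputed. By symmetry, a new column of $U$ requires only $n$ new projections. This matrix determines $\mathbf{T\Pi T}$ and $\mathbf{TMT}$. Put

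$$\mathbf D=\mathbf Q+\mathbf{T\Pi T},\qquad \mathbf R=\mathbf L-\mathbf{TMT},\qquad \|\Delta\|_{\mathbf D}^2=\|\mathbf Q\Delta\|^2+\|\mathbf{\Pi T}\Delta\|^2.$$

The last expression defines a seminorm.

**Lemma 4.** *With $a=243$ and $q=(1-1/729)^{1/2}$, all pairs $\Delta,\Delta'$ satisfy*

$$|\Delta'\bullet(a\mathbf D-\mathbf R)\Delta|\le aq\,\|\Delta'\|_{\mathbf D}\|\Delta\|_{\mathbf D}.$$

*Proof.* By (10), the numbers $\|\mathbf\Pi\Delta\|$ and $\|\mathbf{\Pi T}\Delta\|$ differ by at most $\|\mathbf Q\Delta\|$. Hence the symmetric part of $\mathbf R$ satisfies

$$\tfrac13\mathbf D\preceq\mathbf Q+\mathbf\Pi\preceq3\mathbf D.$$

For the skew part, use

$$\mathbf P-\mathbf{TPT}=\mathbf{TPT}^\perp-\mathbf T^\perp(\mathbf I-\mathbf P)\mathbf T+\mathbf T^\perp\mathbf{PT}^\perp.$$

It gives

$$\begin{aligned}
|\Delta_1'\bullet(\mathbf P-\mathbf{TPT})\Delta_2|\le{}&\|\mathbf{PT}\Delta_1'\|\,\|\mathbf T^\perp\Delta_2\|+\|\mathbf T^\perp\Delta_1'\|\,\|(\mathbf I-\mathbf P)\mathbf T\Delta_2\|\\
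&+\|\mathbf T^\perp\Delta_1'\|\,\|\mathbf T^\perp\Delta_2\|\\
\le{}&3\|\Delta'\|_{\mathbf D}\|\Delta\|_{\mathbf D}.
\end{aligned}$$

The other term of $\Delta'\bullet(\mathbf M-\mathbf{TMT})\Delta$ is bounded by exchanging $\Delta$ and $\Delta'$. Thus $|\Delta'\bullet\mathbf R\Delta|\le9\|\Delta'\|_{\mathbf D}\|\Delta\|_{\mathbf D}$.

Pass to the quotient by $\ker\mathbf D$, with the inner product given by $\mathbf D$. There this bilinear form is represented by an operator $R$ of norm at most $9$, whose symmetric part is at least $I/3$. Consequently,

$$\|aI-R\|_2^2\le a^2-2a/3+81=a^2q^2.\qquad∎$$

Starting from $Z^0=0$, we choose $Z^{j+1}\in\mathcal Z$ to have gap at most $\eta$ for the model

$$\mathcal N_j(Z)=\mathcal N(Z^j)+\hat{\mathbf L}(Z-Z^j),\qquad \hat{\mathbf L}=a\mathbf D+\mathbf{TMT}. \tag{11}$$

Setting up each model takes two projections.

**Lemma 5.** *If $\eta$ is a sufficiently small absolute constant times $(\alpha/B)^2$, then $O(\ell)$ iterations produce a point with $\operatorname{gap}_{\mathcal N}\le\alpha$.*

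*Proof.* Let $Z^\dagger$ have zero gap for $\mathcal N$, and put $\Delta^j=Z^j-Z^\dagger$. Subtract $\mathcal N(Z^\dagger)\bullet\Delta^{j+1}\ge0$ from $\mathcal N_j(Z^{j+1})\bullet\Delta^{j+1}\le\eta$. Since $\mathbf{TMT}$ is skew-adjoint, this gives

$$a\|\Delta^{j+1}\|_{\mathbf D}^2\le\Delta^{j+1}\bullet(a\mathbf D-\mathbf R)\Delta^j+\eta.$$

Lemma 4 yields $\|\Delta^{j+1}\|_{\mathbf D}\le q\|\Delta^j\|_{\mathbf D}+\sqrt{\eta/a}$. The diameter of $\mathcal Z$ in this seminorm is at most $2B$, so

$$\|\Delta^j\|_{\mathbf D}\le2Bq^j+O(\sqrt\eta).$$

Moreover, $\mathcal N_j(Z^{j+1})-\mathcal N(Z^{j+1})=(a\mathbf D-\mathbf R)(\Delta^{j+1}-\Delta^j)$. Applying Lemma 4 again,

$$\operatorname{gap}_{\mathcal N}(Z^{j+1})\le\eta+2aB\big(\|\Delta^{j+1}\|_{\mathbf D}+\|\Delta^j\|_{\mathbf D}\big).$$

This is at most $\alpha$ for some $j=O(\log(B/\alpha))=O(\ell)$. ∎

### B. Solving the model

We solve (11) by the standard short-step method for monotone problems [19]. We include its analysis in order to count the cost.

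**Lemma 6.** *Each model can be solved to gap $\eta$ without projections, using $O(\sqrt n\,\ell)$ Newton steps. Each Newton step takes $O(n^3(u+1)^3)$ flops and $O(n^2(u+1)^2)$ memory.*

*Proof.* Append to $Z$ the scalar block $B-\operatorname{tr}Z$, and append a zero block to $\mathcal N_j$. Now $Z$ has order $\nu=2n+1$ and trace exactly $B$. We maintain $Z\succ0$ and scalars $s>0$, $y$, such that

$$\Sigma=s\mathcal N_j(Z)+yI\qquad\text{satisfies}\qquad \|Z^{1/2}\Sigma Z^{1/2}-I\|\le\tfrac14. \tag{12}$$

Then $\Sigma\succ0$ and $\Sigma\bullet Z\le2\nu$, so the gap is at most $2\nu/s$.

Start from $Z=(B/\nu)I$ and $y=\nu/B$. In Algorithm 1 we have $\operatorname{tr}\bar Z\le2^pB$ and $\|H\|^2\le10K$. By (6), $\|\mathcal N_j(Z)\|$ is therefore polynomial in $2n\chi/\epsilon$, and (12) holds for some $s=e^{-O(\ell)}$.

At each iteration, multiply $s$ and $y$ by $1+1/(5\sqrt\nu)$. The norm in (12) becomes at most $1/2$. Then solve

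$$Z^{-1}\Delta Z^{-1}+s\hat{\mathbf L}\Delta+y'I=Z^{-1}-\Sigma,\qquad\operatorname{tr}\Delta=0, \tag{13}$$

and add $(\Delta,y')$ to $(Z,y)$. Since $\Delta\bullet\hat{\mathbf L}\Delta\ge0$, the system is nonsingular. Taking its inner product with $\Delta$ shows that $\tilde\Delta=Z^{-1/2}\Delta Z^{-1/2}$ has norm at most $1/2$. The new matrices are

$$Z^{1/2}(I+\tilde\Delta)Z^{1/2}\qquad\text{and}\qquad Z^{-1/2}(I-\tilde\Delta)Z^{-1/2}.$$

Their product is similar to $I-\tilde\Delta^2$, so (12) is restored. After $O(\sqrt n\,\ell)$ iterations, $s\ge2\nu/\eta$.

To solve (13), observe that $\mathbf I-\mathbf Q$ projects onto a subspace of $\operatorname{range}\mathbf T$. On the two matrix blocks, therefore,

$$\hat{\mathbf L}=a\mathbf I+\mathbf{UKU}^T,$$

where $\mathbf K$ has order $2nu$ and is computable from $U$, $Q$ and $\mathbf U^T\mathbf{PU}$ in $O(n^3u^3)$ flops.

In an eigenbasis of $Z_i$, the inverse of $\mathbf W:\Delta_i\mapsto Z_i^{-1}\Delta_iZ_i^{-1}+sa\Delta_i$ is entrywise multiplication by a known matrix $\Theta$. For columns $f,g$ of $U$, expressed in that basis,

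$$\big(\Theta\circ(fv^T+vf^T)\big)g=\big[\operatorname{diag}(f)\,\Theta\operatorname{diag}(g)+\operatorname{diag}(\Theta(f\circ g))\big]v.$$

Thus each of the $O(u^2)$ blocks of $\mathbf U^T\mathbf W^{-1}\mathbf U$ takes $O(n^2)$ flops and one change of basis. The Sherman–Morrison–Woodbury formula reduces (13) to a system of order $2nu$, with a second right-hand side to enforce the trace constraint. ∎

### C. Complexity analysis

Proposition 3 gives $u=O(r\ell)$, so maintaining $\mathbf U^T\mathbf{PU}$ takes $O(nr\ell)$ projections in total. There are $O(n\sqrt\chi\,\ell)$ steps. By Lemma 5, each uses $O(\ell)$ projections and model solves. Damping and deflation take $O(n^3)$ flops per step. Together with Lemma 6, this proves our main result.

**Theorem 7.** *Under Assumptions 1 and 2, Algorithm 1 computes an $\epsilon$-solution using*

$$O\big(nk\,\ell+n\sqrt\chi\,\ell^2\big)$$

*products. It uses $O(n^2r^2\ell^2)$ memory and $\tilde O(n^{4.5}\sqrt\chi\,r^3)$ additional flops. All implied constants are absolute.*

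Suppose that multiplication, inversion and eigendecomposition of order $N$ are instead charged $N^{\omega+o(1)}$ operations. The same count then gives $\tilde O(n^{3/2}\sqrt\chi\,(nr)^{\omega+o(1)})$. With $\omega=9/4$, bounded $k$ and $\chi$, and products costing $O(n^2)$, the total is $n^{3.75+o(1)}\operatorname{polylog}(1/\epsilon)$. For $m\sim n^2$, this is below the general $n^{4.5}$ bound, and below the number of entries in the interior-point Hessian.

## V. A Matching Lower Bound

### A. Test problem: An orthogonal linear system

The hard instances contain a linear system whose solvability is hidden in the sign of a determinant. Conditioning on past queries by rotational invariance is standard [11]. A similar indistinguishability of the two components of the orthogonal group is used in [20].

**Lemma 8.** *Let $d\ge3$ be odd, and let $O$ be uniformly distributed over the $d\times d$ orthogonal matrices of determinant $-1$.*

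1. *With probability at least $9/10$, there is $v^\star$ with $(I-O)v^\star=e_1$ and $\|v^\star\|\le5\sqrt d$.*
2. *An algorithm making at most $d-2$ products with $O$ or $O^T$ has probability at most $1/10$ of finding $v$ with*
$$\|(I-O)v-e_1\|<\frac1{10\sqrt d}. \tag{14}$$

*Proof.* A uniform rotation $O_+\in SO(d)$ has a fixed unit vector $w$, almost surely unique up to sign. With a random sign, $w$ is uniform on the sphere. The density of $w_1$ is at most $\sqrt{d/2\pi}$, so $|w_1|\ge1/(10\sqrt d)$ with probability at least $9/10$.

For the first claim, write $O=(I-2e_1e_1^T)O_+$. Then $(I-O)w=2w_1e_1$, and we take $v^\star=w/(2w_1)$.

For the second, fix the algorithm's random choices and append the query $Ov$. The resulting transcript determines whether (14) holds. Temporarily draw $O$ from the whole orthogonal group. An answer $O^Tx=z$ is equivalent to $Oz=x$, so the transcript fixes $O$ on a subspace of dimension at most $d-1$. By invariance and induction over the queries, $O$ is conditionally uniform among the orthogonal extensions of this restriction.

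Right multiplication by a reflection fixing that subspace preserves the conditional law and reverses the determinant. Hence the transcript has the same distribution for both signs of the determinant. For determinant $+1$, every $v$ satisfies

$$\|(I-O_+)v-e_1\|\ge|w^T((I-O_+)v-e_1)|=|w_1|.$$

So (14) has probability at most $1/10$ for either sign. ∎

### B. Embedding into a semidefinite program

**Theorem 9.** *Let $n\ge12$, $1\le k<n$, $\chi\ge2$ and $\epsilon\le n^{-6}/250$. Suppose that a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2 with these parameters. Then it makes*

$$\Omega\big(n\min\{n,\ k+\sqrt\chi\}\big)$$

*products in the worst case. This remains true on instances with $\mathbf A^T\mathbf A=I$, strictly feasible primal and dual points, and a strictly complementary solution.*

*Proof.* Put $p=\lfloor n/4\rfloor$ and fix $1\le j\le p$. Partition matrices into four block rows and columns of sizes $j,\ p,\ j,\ n-p-2j$. The last size is at least $p$. Let $d$ be the largest odd integer not exceeding $pj$.

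Let $\mathbf E_1:\mathbb R^d\to\mathbb S^n$ be an isometry into the matrices supported on blocks $(2,1)$ and $(1,2)$. Define $\mathbf E_2$ likewise for blocks $(4,3)$ and $(3,4)$. As constraint matrices, take

$$A_i=\tfrac12\mathbf E_1(I-O)e_i+\tfrac12\mathbf E_2(I+O)e_i\qquad(i=1,\dots,d),$$

together with an orthonormal basis of a fixed space $\mathcal D$ of block-diagonal matrices. These are orthonormal by the parallelogram law. A product with $\mathbf A$ or $\mathbf A^T$ can be simulated by one product with $O$ or $O^T$.

Take $C=C_0-\frac\zeta2\mathbf E_1e_1$, where $C_0$ is diagonal and $\zeta>0$. The matrices satisfying the dual equations are

$$S=C_0+\tfrac\zeta2\mathbf E_1\big((I-O)v-e_1\big)+\tfrac\zeta2\mathbf E_2(I+O)v+F,\qquad v\in\mathbb R^d,\ F\in\mathcal D.$$

The vector $v$ can be read from the off-diagonal blocks of $S$ without queries. Also,

$$\|(I-O)v-e_1\|=\frac{\sqrt8}{\zeta}\|S_{21}\|,\qquad \|S_{43}\|\le\frac{\zeta\|v\|}{\sqrt2}. \tag{15}$$

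We give two choices of the remaining data, both independent of $O$. In each, the instance is valid whenever the vector $v^\star$ of Lemma 8 exists, and an $\epsilon$-solution then yields (14). An algorithm using at most $d-2$ products would achieve (14) with probability at least $9/20$, contradicting Lemma 8. Each choice therefore forces $\Omega(nj)$ products.

*Dependence on $k$.* Take $j=\min\{k,p\}$, and let $\mathcal D$ consist of all symmetric matrices supported on block $(1,1)$. Set

$$C_0=\operatorname{diag}(0_j,\,2I_{n-j}),\qquad \zeta=\frac1{5\sqrt d},\qquad b_i=A_i\bullet I/j.$$

Then $X^\star=\operatorname{diag}(I_j/j,0)$ is feasible. Choosing $v=v^\star$ and $F=0$ gives a slack $S^\star$ whose first block row vanishes. By (15), its other $n-j$ eigenvalues are at least $1$, and its trace is at most $2n$. Assumption 1 and strict complementarity hold. The points $I/j$ and $S^\star+X^\star$ are strictly feasible.

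For an $\epsilon$-solution, (2) gives $X^\star\bullet S\le(2n+1)\epsilon$. Hence $\operatorname{tr}(S_{11}+\epsilon I)\le4nj\epsilon$. Since $S+\epsilon I\succeq0$ and $S_{22}=2I$,

$$\|S_{21}\|^2\le(2+\epsilon)\operatorname{tr}(S_{11}+\epsilon I)\le3n^2\epsilon.$$

By (15), the residual is at most $5n\sqrt{24d\epsilon}$. As $d\le n^2/16$ and $\epsilon\le n^{-6}/250$, this implies (14).

*Dependence on $\chi$.* If $\chi<250$, the first construction already proves the theorem. Otherwise take $j=\min\{\lfloor\sqrt{\chi/250}\rfloor,p\}$. Let $\mathcal D$ consist of the symmetric matrices of total trace zero supported on blocks $(3,3)$ and $(4,4)$. Set

$$C_0=\operatorname{diag}(I_{j+p},\,250j^2I_{n-j-p}),\qquad \zeta=60\sqrt{jd},\qquad b=0.$$

Every $A_i$ has trace zero, so $I$ is strictly feasible. Take $X^\star=0$ and $v=v^\star$, and write $Y=S_{43}$. The matrix

$$\begin{bmatrix}(Y^TY)^{1/2}&Y^T\\ Y&(YY^T)^{1/2}\end{bmatrix} \tag{16}$$

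is positive semidefinite. By (15), its trace is at most

$$2\sqrt j\,\|Y\|\le300\sqrt2\,jd\le107nj^2\le(250j^2-1)(n-j-p).$$

We can therefore choose $F\in\mathcal D$ so that the last two block rows and columns of $S$ equal (16) plus $hI$, for some $h\ge1$. The resulting slack satisfies $S^\star\succeq I$ and $\operatorname{tr}S^\star=\operatorname{tr}C_0\le n\chi$. All the required hypotheses hold.

For an $\epsilon$-solution, $S\succeq-I$ forces $\|S_{21}\|_2\le2$, and so $\|S_{21}\|\le2\sqrt j$. By (15), this implies (14).

Taking the larger of the two lower bounds proves the theorem. ∎

One can always learn $\mathbf P$ with $n(n+1)/2$ projections. Theorems 7 and 9 therefore match up to a factor $O(\ell^2)$ throughout the parameter range of Theorem 9.

## VI. Randomly Perturbed Costs

Strict complementarity is usually justified by its genericity [21]. To apply Theorem 7 on that basis, we need a quantitative statement that depends on the rank. We leave $\mathbf A$ and $b$ fixed, so their structure and any degeneracy are retained.

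**Assumption 3 (Centering).** Every feasible $X$ has $\operatorname{tr}X\le1$, and some feasible $X_f$ satisfies $X_f\succeq I/(\rho n)$.

After scaling, this holds with $\rho=1$ for the Lovász theta and Max-Cut programs, and for the moment relaxations of unconstrained optimization over $\{\pm1\}^N$. In each case, a projection costs $O(n^2)$ flops.

Let $C=\bar C+\sigma G$, where $\|\bar C\|_2\le1$, $0<\sigma\le1$, and $G\in\mathbb S^n$ has density proportional to $\exp(-n\|G\|^2/4)$. Thus $\|G\|_2\approx2$. Fix a failure probability $\delta\in(0,1)$, and put $x=4+4\sqrt{\log(8/\delta)}$. The next lemma is in the spirit of the isolation arguments for discrete and linear programs [22], [23].

**Lemma 10.** *Under Assumption 3, the following holds with probability at least $1-\delta$. The solution $X^\star$ is unique, and some complementary dual solution satisfies*

$$S^\star\succeq\frac{\delta\sigma}{xn(1+\operatorname{rank}X^\star)}\,J,\qquad \operatorname{tr}S^\star\le2\rho nx,$$

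*where $J$ is the orthogonal projector onto $\ker X^\star$.*

*Proof.* The optimal value $f(C)$ is concave and semialgebraic. By smooth cell decomposition [24], there is an open set $\Omega$ of full measure on which $f$ is $C^2$ and $\nabla f$ has locally constant rank. On $\Omega$, the unique minimizer is $X(C)=\nabla f(C)$.

For any cost with a unique minimizer, let $J(C)$ project onto its kernel, and define

$$\tau(C)=\frac{\sigma}{n(1+\operatorname{rank}X(C))},$$

$$g(C)=\sup\{s\ge0:\ X(C)\text{ is optimal for }C-s\,\tau(C)J(C)\}.$$

For $s\ge0$, consider the map $\phi_s(C)=C+s\,\tau(C)J(C)$ on $\Omega$. The added cost is nonnegative on the feasible set and vanishes at $X(C)$. Hence $X(C)$ remains the unique minimizer. It follows that $\phi_s$ is injective and that $g(\phi_s(C))=g(C)+s$.

This map does not decrease volume. With $X^\dagger$ denoting the pseudoinverse, differentiation gives

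$$\dot J=-(J\dot XX^\dagger+X^\dagger\dot XJ),\qquad \dot X=\nabla^2f(C)\,\dot C.$$

Both $Y\mapsto JYX^\dagger+X^\dagger YJ$ and $-\nabla^2f$ are self-adjoint and positive semidefinite on $\mathbb S^n$. Their product has nonnegative eigenvalues. Since $\tau$ is locally constant, the Jacobian determinant of $\phi_s$ is at least $1$.

Put $\Gamma=|\operatorname{tr}G|+\|G\|_2$. Then $G\bullet J\le(1+\operatorname{rank}X)\Gamma$. The Gaussian density at $\phi_s(C)$ is therefore at least $\exp(-s\Gamma/2-s^2/4)$ times its value at $C$.

Let $h=\delta/x$ and $\mathcal E=\{C\in\Omega:\ g(C)<h,\ \Gamma\le x-2\}$. The sets $\phi_{ih}(\mathcal E)$, $i=0,1,\dots$, are disjoint, because their values of $g$ lie in disjoint intervals. A change of variables gives

$$1\ \ge\ \Pr(\mathcal E)\sum_{i\ge0}e^{-ih(x-2)/2-(ih)^2/4}\ \ge\ \frac{\Pr(\mathcal E)}h\int_0^\infty e^{-s(x-2)/2-s^2/4}\,ds\ \ge\ \frac{2\Pr(\mathcal E)}{hx}.$$

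The last step uses the Mills ratio bound $\int_0^\infty e^{-zs-s^2/2}ds\ge1/(z+1)$ for $z\ge0$. Thus $\Pr(\mathcal E)\le\delta/2$.

We have $\operatorname{tr}G\sim N(0,2)$ and $\Pr(\|G\|_2>2+s)\le2e^{-ns^2/4}$ [25]. Taking $s=2\sqrt{\log(8/\delta)}$ gives $\Pr(\Gamma>x-2)\le\delta/2$. With probability at least $1-\delta$, then, $g(C)\ge h$ and $\|C\|_2\le x$.

On this event, $X^\star$ is optimal for the cost $C-h\tau J$. Since $X_f\succ0$, strong duality supplies a complementary slack $S'\succeq0$ for that cost. Then $S^\star=S'+h\tau J$ is a complementary slack for $C$, and

$$\operatorname{tr}S^\star\le\rho n\,S^\star\bullet X_f=\rho n\,C\bullet(X_f-X^\star)\le2\rho nx.\qquad∎$$

**Theorem 11.** *Under Assumptions 2 and 3, given $1\le k<n$, there is an algorithm that makes*

$$\tilde O\Big(n^{3/2}\sqrt{\frac{\rho k}{\sigma\delta}}\Big)$$

*products and has the following guarantee. Outside an event of probability at most $\delta$, it returns an $\epsilon$-solution of the perturbed problem whenever that problem's solution has rank at most $k$.*

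*Proof.* Set $\theta=1$, $\gamma=\delta\sigma/(xn(k+1))$ and $\chi=2\rho x/\gamma$. Run Algorithm 1 on the cost $C/\gamma$, stopping it if it exceeds the budget of Theorem 7. On the event of Lemma 10, Assumption 1 holds whenever $\operatorname{rank}X^\star\le k$. Since $\gamma\le1$, undoing the scaling preserves (1). Finally, $k\le\sqrt{nk}\le\sqrt\chi$, so the number of products is $\tilde O(n\sqrt\chi)$. ∎

## VII. Conclusion

Solving a low-rank SDP and its dual to high accuracy takes $\tilde\Theta(n\min\{n,k+\sqrt\chi\})$ products with the constraint data. The upper bound comes from a single Schur complement that grows over the whole solve, with its size controlled by the dual spectrum. The lower bound shows that both the rank term and the conditioning term are necessary.

The lower bound applies to methods that return a primal-dual pair and see the constraints only through products. It does not cover methods that read a sparsity pattern directly. We have not analyzed round-off error, and it remains open whether the optimal number of products can be attained with only $\tilde O((nr)^\omega)$ additional arithmetic.
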